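# Expulsion of the fitter strategy on periodic graphs: a $1/(d+1)$ law for $q$-deformed evolutionary dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study two-strategy games under $q$-deformed imitation on undirected $d$-dimensional periodic graphs. For $q\ge1$ and frequency-independent selection with relative fitness $r\ge1$, we prove that the inferior strategy can expel the superior one on some such graph if and only if $r<d^{q-1}$. Expulsion means that flat fronts close in on the superior strategy at non-zero net speed. For $q>1$ the condition says that the unstable fixed point of the rate equation exceeds $1/(d+1)$. Whenever it holds, we construct a graph on which both monomorphic states eliminate invading groups of any size and withstand rare mutation, and a second graph on which the strategies co-exist. The same law holds for the Neuhauser–Pacala model with strong interspecific competition, and the construction extends to co-ordination games. The graphs have large unit cells, so the hypercubic lattice is not settled. Above the threshold we exclude expulsion but do not prove invasion.

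## I. Introduction

In a well-mixed population playing a co-ordination game, both monomorphic states are stable. An unstable fixed point $x^*$ separates their basins of attraction, and an inferior convention can resist a better one indefinitely. A long-standing question in evolutionary game theory is how much of this bistability remains when agents only meet their neighbours.

The usual answer is that none remains in finite dimensions. A large droplet of the better strategy eventually forms somewhere, and then grows. For noisy best-response dynamics, results of this kind go back to Ellison [1] and Blume [2], and Montanari and Saberi [3] treated general finite-dimensional networks. Durrett and Levin [4] put forward the corresponding principle in ecology. Neuhauser and Pacala [5] conjectured it for their Lotka–Volterra model on $\mathbb Z^d$. Cox, Durrett and Perkins [6] confirmed that conjecture asymptotically near the voter model, for $d\ge3$.

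Kitching and Galla [7] combined pairwise-comparison dynamics with the $q$-voter model [8]. For $q>1$ their rate equation makes both monomorphic states stable in every game, even if one strategy is strictly dominant. They treated uncorrelated graphs within the pair approximation, and asked how $q$-deformation affects ordering on lattices and the suppression of selection by graphs. The droplet argument suggests that lattices should destroy the bistability which the deformation creates.

Exceptions to the droplet argument are known in non-equilibrium physics. In Toom's model [9,10] each site looks only north and east, and droplets of either phase shrink even in the presence of a bias. Similar behaviour is seen numerically in the quadratic contact process [11]. Closest to the present work, Stahl, Lake and Khemani [12] obtain Toom-like dynamics in an Ising model designed as a Brownian ratchet. In evolutionary graph theory [13] there is less freedom. All agents follow one prescribed rule, and we will require every link to be mutual and of equal weight. Only the graph can be chosen.

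In this paper we show that this freedom is enough, and we determine exactly how much frequency-independent selection it can overcome. On a suitable $d$-dimensional periodic graph, flat fronts expel a strategy of relative fitness $r\ge1$ if $r<d^{q-1}$. If $r\ge d^{q-1}$ they do so on no such graph. For example, with $q=2$ in two dimensions, a resident can eliminate arbitrarily large groups of mutants that are almost twice as fit. We use no closure approximation and no weak-selection limit.

The paper is organised as follows. Section II defines the dynamics and the notion of expulsion, and Sec. III states the results. In Sec. IV we prove that strong selection rules out expulsion. Section V describes the graphs, and Sec. VI discusses what remains open. The estimates for the construction are proved in the Supplemental Material (SM).

## II. Model definitions

### A. Dynamics on graphs

Each vertex of a graph carries an agent of type $A$ or $B$. A $B$ agent with a fraction $f$ of $A$ neighbours switches at rate $c_A(f)$. An $A$ agent with a fraction $f$ of $B$ neighbours switches at rate $c_B(f)$. The $q$-deformed dynamics on graphs of Ref. [7] is

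$$c_A(f)=f^qg^+(f),\qquad c_B(f)=f^qg^-(1-f),\qquad g^\pm(x)=\frac1{1+e^{\mp(ux+v)}}.\tag{1}$$

Here $ux+v$ is the payoff advantage of $A$ when a fraction $x$ of the neighbours play $A$. For $u=0$ selection is frequency-independent, and we call $r=g^+/g^-=e^v$ the relative fitness of $A$.

Mutation at rate $\mu$ means that each agent also switches spontaneously at rate $\mu$. Unless stated otherwise, $\mu=0$.

### B. Rate equation

An infinite well-mixed population obeys

$$\dot x=(1-x)c_A(x)-x\,c_B(1-x).\tag{2}$$

We work with general rules, subject to one or both of the following conditions.

**(R1)** The functions $c_A$ and $c_B$ are non-decreasing and Lipschitz on $[0,1]$, with constant $\kappa$. For some $q\ge1$, the ratios $c_A(f)/f^q$ and $c_B(f)/f^q$ are bounded above and below by positive constants.

**(R2)** There is an $x^*\in(0,1)$ with $\dot x<0$ on $(0,x^*)$ and $\dot x>0$ on $(x^*,1)$. Both boundary fixed points are linearly stable, that is,

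$$\limsup_{f\to0}\frac{c_A(f)}f<c_B(1),\qquad\limsup_{f\to0}\frac{c_B(f)}f<c_A(1).$$

### C. Lattices and fronts

By a *$d$-dimensional lattice* we mean a connected, simple, undirected and unweighted graph of bounded degree, with vertex set $\mathbb Z^d\times S$ for a finite set $S$, which is invariant under translations by $\mathbb Z^d$. We call $\{z\}\times S$ the *cell* $z$. Distances between cells are measured in the maximum norm.

Let $\ell$ be a non-zero linear form on $\mathbb R^d$. Start with $A$ in the cells with $\ell(z)\le0$, and with $B$ elsewhere. The *front speed* $s(\ell)$ is the infimum of those $s$ for which

$$\sup_{z:\ \ell(z)\ge st}\mathbb P(\text{cell $z$ contains an $A$ at time }t)\longrightarrow0\qquad(t\to\infty).\tag{3}$$

It is finite because influence travels at bounded speed. Also $s(\lambda\ell)=\lambda s(\ell)$ for $\lambda>0$.

We say that *$B$ expels $A$* if there are finitely many non-zero forms $\ell_i$ with

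$$\sum_i\ell_i=0,\qquad\sum_is(\ell_i)<0.\tag{4}$$

A region enclosed by these fronts then shrinks to nothing. For deterministic monotone binary cellular automata, the analogue of Eq. (4) is necessary and sufficient for stability against noise; see [9] and [14, Theorem 2 and Lemma 10].

## III. The $1/(d+1)$ law

### A. General rules

**Theorem 1.** *Let $d\ge2$. Assume (R1), (R2) and*

$$\frac1{d+1}<x^*<\frac d{d+1}.\tag{5}$$

*There are a $d$-dimensional lattice $G$ and a constant $C$ for which (a)–(d) hold, both as stated and with $A$ and $B$ exchanged.*

*(a) $B$ expels $A$.*

*(b) For $L\ge1$, any group of $A$ agents of diameter at most $L$, in a population otherwise of type $B$, is extinct at time $CL$ with probability at least $1-Ce^{-L^{1/8}}$. On the periodic version of $G$ with $L^d$ cells, a single $A$ has fixation probability at most $Ce^{-L^{1/8}}$.*

*(c) If agents are initially of type $A$ independently with a sufficiently small probability $p$, then almost surely every agent is eventually of type $B$ forever.*

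*(d) For any $\eta>0$, if $p$ and the mutation rate $\mu$ are sufficiently small, then at every time each agent is of type $A$ with probability at most $\eta$.*

*In addition:*

*(e) There is a $d$-dimensional lattice $G^*$, with all the symmetries of the cube, on which the dynamics without mutation has a translation-invariant stationary distribution that almost surely contains both types.*

**Theorem 2.** *Let $d\ge1$. Assume (R1) and*

$$c_B(f_1+\dots+f_d)\le c_A(f_1)+\dots+c_A(f_d)\quad\text{whenever } f_j\ge0,\ \textstyle\sum_jf_j\le1.\tag{6}$$

*Let the sets $S_0,\dots,S_d$ cover the vertices of a graph of bounded degree. Write $\mathbb P_i$ for the dynamics started with $A$ exactly on $S_i$. Then for every vertex $y$ and time $t$,*

$$\sum_{i=0}^d\mathbb P_i(y\text{ is of type $A$ at time }t)\ge1.\tag{7}$$

*Consequently, there is no $d$-dimensional lattice on which $B$ expels $A$.*

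### B. $q$-deformed games

Take Eq. (1) with $q\ge1$ and $u\ge0$, so that (R1) holds. The sign of $\dot x$ is that of

$$(q-1)\ln\frac x{1-x}+ux+v.$$

For $d\ge2$, conditions (R2) and (5) therefore hold when

$$\Big|v+\frac u2\Big|<(q-1)\ln d+\frac{d-1}{2(d+1)}\,u.\tag{8}$$

Linear stability of the boundaries is automatic for $q>1$. For $q=1$ it requires $v<0<u+v$, which follows from Eq. (8).

We also have $c_A(f)\ge g^+(0)f^q$ and $c_B(f)\le g^-(0)f^q$. By convexity, $\sum_jf_j^q\ge d^{1-q}(\sum_jf_j)^q$. Hence Eq. (6) holds when

$$v\ge(q-1)\ln d.\tag{9}$$

For $u=0$ and $v\ge0$ the two conditions are complementary.

**Corollary 1.** *Let $q\ge1$, $d\ge1$, $u=0$ and $r=e^v\ge1$. Then $B$ expels $A$ on some $d$-dimensional lattice if and only if*

$$r<d^{\,q-1}.$$

*In that case all conclusions of Theorem 1 hold.*

For $q>1$ we have $x^*=1/(1+r^{1/(q-1)})$, so the condition reads $x^*>1/(d+1)$.

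Every game with $u\ge0$ satisfies Eq. (8) for large $d$ if $q>1$. The bistability found in Ref. [7] is thus realised in some finite dimension for all these games. Equation (8) also covers undeformed co-ordination games ($q=1$). In two dimensions it then reads $1/3<-v/u<2/3$.

### C. Lotka–Volterra competition

The Neuhauser–Pacala model [5] has

$$c_A(f)=f+(\alpha_0-1)f^2,\qquad c_B(f)=f+(\alpha_1-1)f^2.$$

For $\alpha_0\ge\alpha_1>1$ it satisfies (R1) with $q=1$, and (R2) with $x^*=(\alpha_1-1)/(\alpha_0+\alpha_1-2)\le1/2$. Since $\sum_jf_j^2\ge(\sum_jf_j)^2/d$, Eq. (6) holds when $\alpha_0-1\ge d(\alpha_1-1)$. This is again the condition $x^*\le1/(d+1)$.

**Corollary 2.** *For $\alpha_0\ge\alpha_1>1$, the competitor $B$ expels $A$ on some $d$-dimensional lattice if and only if $\alpha_0-1<d(\alpha_1-1)$. In that case all conclusions of Theorem 1 hold.*

The conjecture that the stronger competitor takes over was made for translation-invariant neighbourhoods on $\mathbb Z^d$. Corollary 2 shows that its extension to undirected periodic graphs is false for every $d\ge2$. By part (e), imposing cubic symmetry does not restore it.

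## IV. Strong selection prevents expulsion

We now prove Theorem 2. We couple $d+1$ copies of the dynamics, started from $S_0,\dots,S_d$, so that every vertex is always of type $A$ in at least one copy.

At a vertex which is $A$ in two or more copies, the copies switch separately. No single event can then leave the vertex uncovered.

Suppose instead that $y$ is $A$ only in copy $i$. Let $f$ be its fraction of $B$ neighbours in that copy, and let $f_j$ be its fraction of $A$ neighbours in copy $j\ne i$. Each neighbour that is $B$ in copy $i$ is $A$ in another copy, so $\sum_{j\ne i}f_j\ge f$. Equation (6) and monotonicity give

$$c_B(f)\le\sum_{j\ne i}c_A(f_j).$$

We can therefore write $c_B(f)=\sum_{j\ne i}\gamma_j$, with $\gamma_j$ proportional to $c_A(f_j)$ and $0\le\gamma_j\le c_A(f_j)$. At rate $\gamma_j$, let $y$ switch to $B$ in copy $i$ and simultaneously to $A$ in copy $j$. At rate $c_A(f_j)-\gamma_j$, let it switch in copy $j$ alone.

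This defines a finite-range particle system with bounded rates. Each copy has the correct rates, and the covering is preserved. Equation (7) follows.

Now suppose that Eq. (4) holds on a lattice. The cone of non-negative vectors $(\lambda_i)$ with $\sum_i\lambda_i\ell_i=0$ is generated by its extreme rays, and one of these has $\sum_i\lambda_is(\ell_i)<0$. The support of an extreme ray is a minimal linearly dependent family. After rescaling, we may thus assume that Eq. (4) involves forms $\ell_0,\dots,\ell_m$ with $m\le d$, and that $\ell_1,\dots,\ell_m$ are independent.

For small $\epsilon>0$, choose $w\in\mathbb R^d$ with $\ell_i(w)=s(\ell_i)+\epsilon$ for $i\ge1$. Equation (4) then gives $\ell_0(w)>s(\ell_0)$ as well. Let $y_t$ be a vertex in a cell nearest to $tw$. Starting from any of the half-spaces $\{\ell_i\le0\}$, the probability that $y_t$ is $A$ at time $t$ tends to zero, by Eq. (3). These half-spaces cover the lattice because the forms sum to zero. This contradicts Eq. (7). ∎

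The vertex $y_t$ can be chosen freely within its cell. Flat fronts therefore cannot expel $A$ even from a single sublattice.

## V. Construction of the lattice

We assume the hypotheses of Theorem 1, and write $e_1,\dots,e_d$ for the unit vectors. The aim is to reproduce a version of Toom's rule, in which site $z$ copies the sites $z+e_1,\dots,z+e_d$ if they all disagree with it, and ignores a single dissenter among them. This requires one-way influence, which we have to build from mutual links. We call a vertex *frozen* if its type is held fixed.

### A. Repeaters

A *repeater* is a finite connected graph with two marked vertices, the *source* and the *outlet*. It meets the surrounding graph only at the source, and through $b$ edges from the outlet to outside vertices called *ports*. Let $X$ be the number of $A$ neighbours of the source inside the repeater.

**Lemma 1.** *For every $b\ge1$ and $\delta>0$ there is a repeater with $b$ ports with the following property. If it is part of any finite system and its source is frozen at $B$, then in every stationary distribution*

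$$\mathbb EX+\mathbb P(\text{the outlet is }A)\le\delta.$$

*The same repeater has this property with $A$ and $B$ exchanged.*

Thus the outlet copies the source, while almost nothing travels back from the ports. The proof is in Sec. S2.

### B. Gates

A *gate* $\Gamma$ is a finite connected graph with pairwise non-adjacent *terminals* $h^0,\dots,h^d$, symmetric under permutations of $h^1,\dots,h^d$. Among the neighbours of $h^0$, a set of $M$ vertices are designated *outputs*. Let $Y$ be the number of outputs of type $A$. Let $X_j$ be the number of $A$ neighbours of $h^j$ in $\Gamma$, not counting the outputs when $j=0$. We write $\|\cdot\|_q$ for the $L^q$ norm.

**Lemma 2.** *For every $\varepsilon>0$ there are gates with arbitrarily large $M$ such that, for any frozen terminals and any stationary distribution:*

*(i) if $h^j$ is $B$, then $\|X_j\|_q\le\varepsilon M$;*

*(ii) if at most one terminal is $A$, then $\|Y\|_q\le\varepsilon M$.*

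*The same gates have these properties with $A$ and $B$ exchanged.*

The gate, built in Sec. S3, pools equally many copies of each terminal. A single dissenter then makes up a fraction $1/(d+1)<x^*$ of the pool, and successive layers of agents drive this fraction towards zero. This is the only place where Eq. (5) is used. Restoring a signal in layers is an idea of von Neumann [15], and layers of geometrically decreasing size also appear in the funnel of Ref. [13].

### C. Hubs

Place a *hub* $h_z$ at each $z\in\mathbb Z^d$. Attach a copy $\Gamma_z$ of the gate, with terminals $h^0=h_z$ and $h^j=h_{z+e_j}$. Finally attach $n$ leaves to each hub. This is the lattice $G$. A hub and its leaves form a *star*. Cell $z$ consists of the star of $h_z$ and the non-terminal vertices of $\Gamma_z$. Edges only join cells at distance at most one.

The lattice $G^*$ consists of the $2^d$ images of $G$ under reflections of the coordinates, with hubs at the same position joined pairwise. We study one copy at a time, and call the $2^d-1$ additional neighbours of a hub *foreign*.

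For large $n$ the stars change on the slow time scale $T_n=(n/M)^q$, and the gates have time to equilibrate. Define

$$\ell_0(z)=\sum_jz_j,\quad s_0=-2d;\qquad\qquad\ell_i(z)=-z_i,\quad s_i=1\quad(1\le i\le d).\tag{10}$$

Then $\sum_i\ell_i=0$ and $\sum_is_i=-d$.

Fix $R$ and a time $T=\tau T_n$. The *box process* is the dynamics in the cells with $|z|\le R$, with all outside and foreign vertices frozen at $A$. Start it with $B$ in the cells of $H_i=\{\ell_i\ge-s_i\}$ and with $A$ in the others. For $i=0$, let $E_0$ be the event that cell $0$ contains no $A$ at time $T$. For $i\ge1$, let $E_i$ be the event that it contains no $A$ throughout $[0,T]$.

**Lemma 3.** *There are $C,c>0$, depending only on the rule and on $d$, with the following property. For every $\tau\ge1$ there is an integer $R$ with $2\le R\le C\tau$ such that*

$$\sum_{i=0}^d\mathbb P(E_i\text{ fails})\le Ce^{-c\tau},$$

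*provided that $\varepsilon$ is small enough given $\tau$, that $M\ge2^d/\varepsilon$, and that $n$ is large enough given $\tau$ and the gate. This holds with or without foreign neighbours.*

Lemma 3 is proved in Sec. S4. In Sec. S5 we extend it to all scales, and in Sec. S6 we deduce Theorem 1.

## VI. Discussion

We have shown that mutual, local interaction in finite dimensions does not guarantee the success of the better strategy. For frequency-independent selection, the possibility of expulsion is decided by comparing $r$ with $d^{q-1}$. The threshold equals one when $q=1$ or $d=1$. For $q>1$ it diverges as $d\to\infty$, in agreement with the rate equation. Below the threshold, Theorem 1(b) gives bounded-degree graphs on which the fixation probability of an advantageous mutant decays faster than any power of the population size.

The results have three limitations. First, Theorem 2 excludes expulsion by flat fronts, but it does not prove that $A$ invades. We conjecture that for $u=0$ and $r>d^{q-1}$ a single $A$ survives with positive probability on every $d$-dimensional lattice. Second, for $u>0$, Eqs. (8) and (9) leave a gap of width $u/(d+1)$ in the critical value of $v$. Third, our unit cells are very large and their degrees are very unequal. The behaviour on the hypercubic lattice remains open, as does the size of the smallest cell that allows expulsion.

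---

# Supplemental Material

We give the arguments for $B$ resisting $A$. The hypotheses of Theorem 1 are symmetric in the two types. Each parameter of the graph only has to be sufficiently large, or sufficiently small, given the earlier ones. The same graph therefore serves for both types.

## S1. Preliminaries

**Marks.** We use the standard graphical construction [16]. Each vertex carries independent Poisson processes of $A$-marks and $B$-marks, both of rate $\kappa$. Each mark has a label uniform on $[0,\kappa]$. An $A$-mark makes the vertex $A$ if its label is below $c_A$ of the current fraction of $A$ neighbours, and $B$-marks act likewise. Mutation is implemented by further marks which set the type unconditionally. By (R1), this construction preserves inclusion between sets of $A$ agents.

**Finite speed.** On a fixed lattice there are constants $V\ge1$ and $C$ with the following property. Except with probability $Ce^{-t}$, during $[0,t]$ a given cell neither influences, nor is influenced by, anything at distance greater than $Vt$. This follows by counting paths of marks.

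**Averaging.** Consider a finite continuous-time Markov chain with generator $\mathcal L$ and semigroup $P_t$. If $F$ has mean at most $c$ in every stationary distribution, then there is a function $W$ with

$$F+\mathcal LW\le c.\tag{S1}$$

Indeed, $W=\int_0^\infty(P_tF-P_\infty F)\,dt$ satisfies $F+\mathcal LW=P_\infty F$.

## S2. Repeaters: proof of Lemma 1

Freeze the source at $B$, and let $\sigma$ be the indicator that the outlet is $A$. Write $\mathcal L_k$ for the generator of the repeater when $k$ ports are $A$. We say that the repeater has *constants* $(\beta,\Lambda)$ if some function $W$ of its state, independent of $k$, satisfies

$$\mathcal L_kW\le-X-\Lambda\sigma+\beta k\qquad(0\le k\le b).\tag{S2}$$

The left-hand side has mean zero in any stationary distribution of the surrounding system. It therefore suffices to achieve constants $(\delta/b,1)$.

### A. A first repeater

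Take $b=1$, and join source and outlet by $a$ paths of length two. Then $X$ is the number of midpoints of type $A$. Put $f=X/a$ and $\omega=\kappa/c_B(1)$, and let

$$W=X+aU\big[1-(1-\sigma)e^{-\omega f}\big],$$

with $U>0$ to be chosen.

If $\sigma=0$, each $A$ midpoint switches at rate $c_B(1)$, and no $B$ midpoint switches. The outlet switches at rate at most $\kappa(X+k)/a$. Using $a(e^{\omega/a}-1)\ge\omega$, we find

$$\mathcal L_kW\le-c_B(1)X\big(1+U\omega e^{-\omega f}\big)+\kappa U(X+k)e^{-\omega f}\le-c_B(1)X+\kappa Uk.$$

If $\sigma=1$, a fraction at least $(1-f)/2$ of the outlet's neighbours are $B$. Hence

$$\mathcal L_kW\le a\Big[(1-f)c_A(\tfrac12)-fc_B(\tfrac12)-Ue^{-\omega}c_B\big(\tfrac{1-f}2\big)\Big].$$

Near $f=1$ the first two terms in the bracket sum to at most $-c_B(\frac12)/2$. Away from $f=1$, the last term gives the same bound if $U$ is large. This choice of $U$ does not depend on $a$.

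Since $X\le a$, multiplying $W$ by $4/c_B(\frac12)$ gives constants $(\beta_0,a)$. Here $\beta_0=4\kappa U/c_B(\frac12)$ is independent of $a$.

### B. Reducing the back-reaction

By (R2) there is a $\theta\in(0,1)$ with $c_A(f)\le\theta^2c_B(1)f$ for small $f$. Put $\Lambda_0=\kappa\beta_0/(\theta c_B(1))$. Suppose that a one-port repeater has constants $(\beta,\Lambda_0)$ with $\beta\le\beta_0$.

Take $a$ copies of it, with functions $W_1,\dots,W_a$, and identify their sources. Join their outlets to a new outlet, which has $b$ ports and indicator $\sigma$. Let $I$ be the number of old outlets of type $A$, and set

$$W=\sum_jW_j+\frac{\beta a}{\theta c_B(1)}\,\sigma.$$

For large $a$, the new outlet switches to $A$ at rate at most $\theta^2c_B(1)k/a+\kappa I/a$. It switches to $B$ at rate at least $c_B(1)-\kappa(I+b)/a$. Summing Eq. (S2) over the copies gives

$$\mathcal L_kW\le(-X-\Lambda_0I+\beta a\sigma)+\theta\beta k+\Lambda_0I+\sigma\Big(\Lambda_0b-\frac{\beta a}\theta\Big).$$

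The terms in $I$ cancel, and the coefficient of $\sigma$ tends to $-\infty$ as $a\to\infty$. For large $a$ the new repeater thus has constants $(\theta\beta,\Lambda)$, with any prescribed $\Lambda$.

We start from the first repeater with $a\ge\Lambda_0$, and iterate with one port and $\Lambda=\Lambda_0$ until $\beta\le\delta/b$. A last step with $b$ ports and $\Lambda=1$ completes the proof. ∎

## S3. Gates: proof of Lemma 2

Define

$$\rho(f)=\frac{c_A(f)}{c_A(f)+c_B(1-f)}.$$

This function is continuous and non-decreasing, and $\rho(f)<f$ on $(0,x^*)$ by Eq. (2). Since $1/(d+1)<x^*$, we can fix $m\ge1$ such that the $m$th iterate satisfies $\rho^{m}(\frac1{d+1})<\varepsilon/2$.

Let $N$ be a multiple of $d+1$. Take layers $\mathcal V_0,\dots,\mathcal V_m$ with $|\mathcal V_j|=N^{m+1-j}$, and put $\mathcal V_{m+1}=\{h^0\}$. Join consecutive layers completely. The outputs are the $N$ vertices of $\mathcal V_m$.

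Divide $\mathcal V_0$ into $d+1$ equal parts. Make each vertex of part $j$ the outlet of its own repeater, with source $h^j$ and ports $\mathcal V_1$. We use identical repeaters from Lemma 1, with $\delta=1/|\mathcal V_0|$. Then $\mathbb EX_j\le1$ whenever $h^j$ is $B$. The expected number of $A$ outlets with a $B$ source is also at most one.

Suppose that at most one terminal is $A$, and let $x_j$ be the fraction of $A$ in $\mathcal V_j$. We claim that

$$x_j\le\rho^j\big(\tfrac1{d+1}\big)+o(1)\quad\text{in probability as }N\to\infty,\tag{S3}$$

uniformly over stationary distributions. For $j=0$ this follows from the bound on the outlets.

For $j\ge1$, all vertices of $\mathcal V_j$ have the same fraction $f_j$ of $A$ neighbours, and $f_j\le x_{j-1}+N^{-2}$. Fix $\varphi$ slightly larger than $\rho^{j-1}(\frac1{d+1})$. By induction, $\mathbb P(f_j>\varphi)\to0$. When $f_j\le\varphi$, the drift of $x_j$ is at most

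$$(1-x_j)c_A(\varphi)-x_jc_B(1-\varphi)=-\lambda\,[x_j-\rho(\varphi)],$$

where $\lambda=c_A(\varphi)+c_B(1-\varphi)>0$. Stationarity of the mean of $[x_j-\rho(\varphi)]_+^2$ now gives

$$2\lambda\,\mathbb E\big\{[x_j-\rho(\varphi)]_+^2;\ f_j\le\varphi\big\}\le2\kappa\,\mathbb P(f_j>\varphi)+\frac\kappa{|\mathcal V_j|}\longrightarrow0.$$

Continuity of $\rho$ yields Eq. (S3).

We can therefore fix $N$ so that the variables in (i) and (ii) have mean at most $\varepsilon N/2$. To control their $q$th moments, take $J$ copies of this graph sharing the terminals, so that $M=JN$.

With frozen terminals the copies evolve independently. Every stationary distribution is then a mixture of products of stationary distributions, as one sees by conditioning on the initial state and letting time tend to infinity. Under each product, $X_j$ and $Y$ are sums of $J$ independent bounded variables. In cases (i) and (ii) their $L^q$ norms are therefore at most $\varepsilon M/2+O(\sqrt J)$. The lemma follows for all large $J$. ∎

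## S4. Hubs: proof of Lemma 3

In this section $C$ and $c$ depend only on the rule and on $d$. Terms $o(1)$ refer to $n\to\infty$ with the gate and $\tau$ fixed, and are uniform in the initial state. We take $\varepsilon\le1/(d+3)$. Let $D$ be the number of non-leaf neighbours of a hub, which does not depend on $n$. We work in the box process, and call $h_{z+e_1},\dots,h_{z+e_d}$ the *inputs* of $z$.

### A. Hubs switch rarely

Let $f$ be the fraction of a hub's leaves that disagree with it, and put $\omega=\kappa/\min\{c_A(1),c_B(1)\}$. The hub switches at a rate $\nu\le\kappa(f+D/n)$. The drift of $-e^{-\omega f}$ is at most

$$-\kappa fe^{-\omega f}+\nu\big(e^{-\omega f}-e^{-\omega}\big)\le\frac{\kappa D}n-\nu e^{-\omega}.$$

The expected number of switches of the hub in $[0,T]$ is therefore at most

$$e^\omega\big(1+\kappa DT/n\big)=o(n^q).\tag{S4}$$

### B. A $B$ star ignores one dissenter

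Let $|z|\le R-1$, and let $\chi_z$ be the indicator that at least two inputs of $z$ are $A$. Suppose that star $z$ is initially all $B$, and let $\zeta$ be the first time its hub is $A$. We claim that for every stopping time $\vartheta\le T$,

$$\mathbb P(\zeta\le\vartheta)\le C\varepsilon\tau+\frac C{T_n}\,\mathbb E\int_0^\vartheta\chi_z\,dt+o(1).\tag{S5}$$

Let $Z$ count the non-leaf neighbours of $h_z$ that are $A$. These are foreign, or they lie in $\Gamma_z,\Gamma_{z-e_1},\dots,\Gamma_{z-e_d}$. Freeze the terminals of these gates, with $h_z$ at $B$. Lemma 2 and Minkowski's inequality give $\|Z\|_q\le(d+3)\varepsilon M$ if $\chi_z=0$, and $\|Z\|_q\le2M$ in any case.

By Eq. (S1), for each such state of the terminals there is a function $W$ of the states of the gates with

$$Z^q+\mathcal LW\le CM^q(\varepsilon+\chi_z).$$

These finitely many functions do not depend on $n$.

Now release the terminals, and apply Dynkin's formula to the function belonging to their current state. Each switch of a terminal contributes a bounded error. By Eq. (S4),

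$$\mathbb E\int_0^{\vartheta\wedge\zeta}Z^q\,dt\le CM^q\,\mathbb E\int_0^\vartheta(\varepsilon+\chi_z)\,dt+o(n^q).$$

Before $\zeta$ all leaves of $h_z$ remain $B$, so the hub switches at rate at most $C(Z/n)^q$. This proves Eq. (S5).

### C. A star follows unanimous inputs

Let $|z|\le R-1$. Let $\vartheta$ now be the first time at which either star $z$ is all $B$ or one of its inputs is $A$. We claim that for large $n$, from any initial state,

$$\mathbb P(\vartheta>tT_n)\le2e^{-ct}.\tag{S6}$$

First suppose that the hub is $A$ and its inputs are $B$. Let $\vartheta_1$ be the first time one of these terminals of $\Gamma_z$ switches. Until then the hub switches at rate at least $c\,n^{-q}(M-Y)^q$. By Lemma 2(ii) and Jensen's inequality, $(M-Y)^q$ has stationary mean at least $(M/2)^q$. Applying Eq. (S1) to $-(M-Y)^q$ gives, uniformly in $t$,

$$1\ge c\,n^{-q}\big[(M/2)^q\,\mathbb E(\vartheta_1\wedge t)-O(1)\big].$$

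Hence $\mathbb E\vartheta_1\le CT_n$.

Next suppose that the hub is $B$, and put $t_n=2\ln n/c_B(1)$. While the hub remains $B$, its $A$ leaves disappear independently at rate $c_B(1)$. Let $f_t$ be the fraction of $A$ leaves in this pure death process. By Jensen's inequality, the hub remains $B$ until $t_n$ with probability at least

$$\mathbb E\exp\Big[-\kappa\int_0^{t_n}\Big(f_t+\frac Dn\Big)dt\Big]\ge e^{-\kappa/c_B(1)}-o(1).$$

Also $\mathbb P(f_{t_n}>0)\le1/n$. The star thus becomes all $B$ by time $t_n$ with probability at least $c$.

We alternate these two stages until $\vartheta$. Since $t_n=o(T_n)$, this gives $\mathbb E\vartheta\le CT_n$ from every state. Markov's inequality and the Markov property give Eq. (S6).

### D. The events $E_i$

Start from the configuration defining $E_i$. For $z\in H_i$, let $P_z(t)$ be the probability that $h_z$ has been $A$ by time $tT_n$. At most one input of $z$ lies outside $H_i$. So $\chi_z=1$ requires an input of type $A$ inside $H_i$. For $|z|\le R-1$ and $t\le\tau$, Eq. (S5) gives

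$$P_z(t)\le C\varepsilon\tau+o(1)+C\int_0^t\sum_{j:\ z+e_j\in H_i}P_{z+e_j}(t')\,dt'.$$

For $|z|\le2d$ we can iterate this $R-2d$ times, and obtain

$$P_z(\tau)\le\big[C\varepsilon\tau+o(1)\big]e^{Cd\tau}+\frac{(Cd\tau)^{R-2d}}{(R-2d)!}.$$

Take $C\ge1$ and $R=2d+\lceil e^2Cd\tau\rceil$. The last term is then at most $e^{-\tau}$. For small $\varepsilon$ and large $n$,

$$P_z(\tau)\le2e^{-\tau}\qquad(z\in H_i,\ |z|\le2d).\tag{S7}$$

For $i\ge1$, the sites $0,e_1,\dots,e_d$ all lie in $H_i$. If their hubs remain $B$, then no $A$ enters cell $0$. Equation (S7) gives the required bound for $E_i$.

For $i=0$, divide $[0,T]$ into $2d+1$ equal periods, and consider only sites with non-negative coordinates. By Eq. (S7), the stars with $\ell_0(z)=2d$ remain all $B$ throughout, except with probability $Ce^{-\tau}$.

Let $1\le k\le2d$ and $\ell_0(z)=2d-k$. Suppose that the inputs of $z$ are $B$ from the start of period $k$ until $T$. By Eq. (S6), star $z$ becomes all $B$ during that period, outside an event of probability $2e^{-c\tau}$. Apply Eq. (S5) from that moment, stopping at $T$ or when an input becomes $A$. The star then remains all $B$ until $T$, outside an event of probability $C\varepsilon\tau+o(1)$.

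By induction on $k$, all terminals of $\Gamma_0$ are $B$ during the last period, and star $0$ is all $B$. The gate is then a fixed finite chain, whose absorbing all-$B$ state can be reached from every state. It is absorbed during the period with probability $1-o(1)$. The number of stars involved depends only on $d$, so Lemma 3 follows. ∎

## S5. From one scale to all scales

We use a renormalisation in the spirit of Refs. [17,18]. In this section time is measured in units of $T$. Define

$$m_j=128dR\,2^j,\qquad L_{j+1}=m_j^2L_j,\qquad R_{j+1}=(m_j^2+6m_j)R_j,$$

with $L_0=1$ and $R_0=R$. Then $L_j\le R_j\le2RL_j$. Set

$$s_{i,0}=s_i,\qquad s_{i,j+1}=s_{i,j}+\frac{8dR_j}{m_jL_j}.$$

It follows that $s_i\le s_{i,j}\le s_i+\frac14$.

A *block* of level $j$ is a pair $(z,t)$ with $t$ a multiple of $L_j$. Its *region* consists of the cells within distance $R_j$ of $z$, during $(t,t+L_j]$. A block of level $0$ is *bad* if one of the correspondingly translated events $E_i$ fails.

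The *window* of a block $(z,t)$ of level $j+1$ consists of the blocks $(z',t')$ of level $j$ with $|z'-z|\le R_{j+1}-R_j$ and $t\le t'<t+L_{j+1}$. The block is *bad* if its window contains $m_j$ bad blocks with pairwise disjoint regions. Blocks that are not bad are *good*. Whether a block is good depends only on the marks in its region, and not on mutation marks.

### A. Bad blocks are rare

Let $p_j$ be the probability that a block of level $j$ is bad. A window has at most $Q_j=m_j^2(3R_{j+1})^d$ members, so $p_{j+1}\le(Q_jp_j)^{m_j}$. Since $\sqrt{L_{j+1}}=m_j\sqrt{L_j}$,

$$\frac{-\ln p_{j+1}}{\sqrt{L_{j+1}}}\ge\frac{-\ln p_j}{\sqrt{L_j}}-\frac{\ln Q_j}{\sqrt{L_j}}.$$

We have $\ln Q_j\le C_d(j+1)^2\ln R$ and $\sqrt{L_j}\ge2^j$. The subtracted terms therefore sum to at most $C_d'\ln R$, where the constants depend only on $d$.

By Lemma 3, $-\ln p_0\ge c\tau-C$, while $\ln R\le\ln(C\tau)$. We can thus fix $\tau$, and with it $R$ and $\varepsilon$, so that

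$$p_j\le e^{-\sqrt{L_j}}\qquad\text{for all }j.\tag{S8}$$

This holds for every gate from Lemma 2 with $M\ge2^d/\varepsilon$, once $n$ is large enough.

### B. Good blocks control fronts

Call a mark *spontaneous* if it is a mutation mark or, on $G^*$, an $A$-mark at a hub with label below $c_A(2^d/n)$. Without such marks, a vertex can only become $A$ if it has an $A$ neighbour that is not foreign.

**Lemma 4.** *Let $(z,t)$ be a good block of level $j$, with no spontaneous mark in its region. For every configuration at time $t$, the following hold.*

*(I) If there is no $A$ within distance $R_j$ of $z$, then cell $z$ contains no $A$ throughout $[t,t+L_j]$.*

*(II) If all $A$ agents within distance $R_j$ of $z$ lie in $\{\ell_i\le a\}$, and $\ell_i(z)>a+s_{i,j}L_j$, then cell $z$ contains no $A$ at time $t+L_j$.*

*Proof.* At level $0$, both statements follow by monotone comparison with the box process.

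Consider a good block of level $j+1$. In its window, choose a maximal family of bad blocks with pairwise disjoint regions. It has fewer than $m_j$ members. Every bad block in the window has the same time as some member, and lies within distance $2R_j$ of it.

Consider one of the $m_j^2$ time steps of length $L_j$, and suppose that $b$ members belong to it. Let $z'$ be a cell whose neighbourhood of radius $(1+5b)R_j$ lies in the window and is free of $A$ at the start of the step. We claim that $z'$ is free of $A$ throughout the step.

If the block at $z'$ is good, this is (I). Otherwise, let $\mathcal C$ be the connected cluster of bad cells containing $z'$, where cells at distance one are adjacent. It is covered by $b$ cubes of side $4R_j+1$. So $\mathcal C$ and its outer boundary lie within distance $5bR_j$ of $z'$. The boundary cells are good, and remain free of $A$ by (I). No $A$ can then enter $\mathcal C$, and none is created inside it. This proves the claim.

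We now follow the configuration step by step, in a ball around $z$ of initial radius $R_{j+1}-R_j$. At each step we reduce the radius by $(1+5b)R_j$. The total reduction is at most $(m_j^2+5m_j)R_j$, so $z$ remains in the ball. The claim gives (I) at level $j+1$.

For (II), we track an upper bound for $\ell_i$ on the $A$ agents in the ball. In a step with $b=0$, it changes by $s_{i,j}L_j$, by the induction hypothesis. In a step with $b\ge1$, the claim shows that it increases by at most

$$d(1+5b)R_j\le s_{i,j}L_j+8dbR_j.$$

The total change is at most $s_{i,j}L_{j+1}+8dm_jR_j=s_{i,j+1}L_{j+1}$. ∎

## S6. Proof of Theorem 1

In parts (a)–(c) we work on $G$ without mutation, so there are no spontaneous marks. Constants may now depend on the graph.

### A. Expulsion

Suppose that all $A$ agents initially lie in $\{\ell_i\le a\}$. For large $t$, choose $j$ with $L_j\le\sqrt t<L_{j+1}$. Then $L_j\ge t^{1/3}$, because $L_{j+1}=L_j^{1+o(1)}$.

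Fix a cell $z$. By Eq. (S8), all blocks of level $j$ within distance $4Rt$ of $z$, up to time $t$, are good except with probability $Ct^{d+1}e^{-t^{1/6}}$. On this event, apply (II) in $\lfloor t/L_j\rfloor$ successive steps, and (I) in the remaining time. Since $L_j$ and $R_j$ are $o(t)$, we obtain

$$\mathbb P(\text{cell $z$ contains an $A$ at time }tT)\le Ce^{-t^{1/7}}\quad\text{if }\ \ell_i(z)\ge a+(s_i+\tfrac12)t.\tag{S9}$$

Thus $s(\ell_i)\le(s_i+\frac12)/T$. Since $\sum_i(s_i+\frac12)=(1-d)/2<0$, part (a) follows.

### B. Finite groups

After a translation, the group lies in $\{\ell_i\le dL\}$ for every $i$. For $t=2d(d+1)L$, the numbers $dL+(s_i+\frac12)t$ have a non-positive sum. As $\sum_i\ell_i=0$, every cell then satisfies the condition in Eq. (S9) for some $i$.

By finite speed, only $O(L^d)$ cells can be reached by time $tT$, except with exponentially small probability. The group therefore survives until then with probability at most $CL^de^{-L^{1/7}}$. This proves the first assertion of (b).

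On the periodic graph, regard the single $A$ as a group of diameter $\lambda L$, for a small constant $\lambda>0$. The process can be coupled with that on $G$ until an $A$ reaches distance $L/3$. By the bound just obtained and finite speed, extinction occurs first, except with probability $Ce^{-L^{1/8}}$. This proves the second assertion.

### C. Low initial density

Let $P(t)$ be the probability that a given cell contains an $A$ at time $t$, in the original time units. By finite speed, two cells at distance greater than $2Vt$ both contain an $A$ with probability at most $P(t)^2+Ce^{-t}$.

Choose a constant $\lambda>1$ such that $(\lambda-1)t$ exceeds the extinction time in (b) for groups of diameter $2Vt$. Consider the $A$ agents within distance $V\lambda t$ of the origin at time $t$. Either two of them are more than $2Vt$ apart, or part (b) applies to them. The agents further away do not influence the origin by time $\lambda t$, except with exponentially small probability. Hence

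$$P(\lambda t)\le Ct^{2d}P(t)^2+Ce^{-t^{1/8}}.$$

There is thus a $t_0$ such that, for $t\ge t_0$, the bound $P(t)\le t^{-3d}$ implies the same bound at $\lambda t$. It holds at $t_0$ if $p$ is small, and so it holds at all times $t_k=\lambda^kt_0$.

By finite speed and a union bound, a given cell contains an $A$ at some time in $[t_k,t_{k+1}]$ with probability $O(t_k^{-2d})$. The Borel–Cantelli lemma gives (c).

### D. Mutation

We use two published results.

*Toom's theorem* ([9]; see [14, Theorem 2 and Proposition 3]). Let $F_0,\dots,F_d\subset\mathbb Z^d$ be finite non-empty sets whose convex hulls have no common point. Consider the binary cellular automaton in which site $\xi$ becomes $0$ exactly when the previous configuration vanishes on $\xi+F_i$ for some $i$. Start from all zeros, and replace each update by $1$ independently with probability $\delta$. Then the probability of a $1$ tends to zero as $\delta\to0$, uniformly in space and time.

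*Domination* [19]. A binary random field on a hypercubic lattice with a fixed finite range of dependence is dominated by an independent field. The density of the latter can be taken to zero as the supremum of the marginal densities tends to zero.

Fix $j\ge1$, and tile $\mathbb Z^d$ by cubes of side $w=L_j/(8d)$, indexed by $\xi\in\mathbb Z^d$. Give cube $\xi$ the value $1$ at step $k$ if it contains an $A$ at time $kL_jT$. Declare an *error* at $(\xi,k)$ if, for some $z$ in the cube, the block $(z,kL_j)$ of level $j$ is bad or has a spontaneous mark in its region. Put

$$F_i=\big\{\xi:\ |\xi|\le16dR+1,\ \ \ell_i(\xi)\ge-d(8s_i+3)\big\}.$$

These sets are non-empty and do not depend on $j$. Their convex hulls have no common point, because the forms sum to zero while the lower bounds sum to $d(5d-3)>0$.

Suppose that the cubes in $\xi+F_i$ contain no $A$. Let $z$ lie in cube $\xi$, and let $z'$ be a cell containing an $A$ with $|z'-z|\le R_j\le16dRw$. Then

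$$\ell_i(z)-\ell_i(z')>d(8s_i+3)w-dw=(s_i+\tfrac14)L_j.$$

By (II), cube $\xi$ has value $0$ at the next step unless there is an error. The values of the cubes are therefore bounded above by Toom's automaton with these errors. We count a cube that initially contains an $A$ as an error in a preliminary step.

The errors have a range of dependence which does not depend on $j$. Their probability is at most $w^de^{-\sqrt{L_j}}$, plus the probability of a spontaneous mark in the relevant region or of an initial $A$. On $G$ we make it as small as we wish by taking $j$ large, and then $\mu$ and $p$ small.

By the two results above, each cube then has value $1$ with uniformly small probability. Statement (I), applied together with a union bound over the $(32dR+3)^d$ surrounding cubes, covers the times between steps. This proves (d).

### E. Co-existence

Apply the preceding argument to one copy of $G$ inside $G^*$, with $\mu=p=0$ and $\eta=\frac14$. Equation (S8) is uniform in the gate, so we can choose $j$ before $M$. The expected number of spontaneous marks at a hub during one step is

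$$c_A(2^d/n)\,L_j\,\tau\,(n/M)^q=O(M^{-q}),$$

uniformly in $n$. We now take $M$ large, and then $n$ large.

It follows that, in a copy which starts monomorphic, each agent has its initial type with probability at least $\frac34$ at every time. This holds whatever the other copies do.

Start one copy with all $B$ and the others with all $A$. At every time, a given hub of the first copy is $B$ and a given hub of another copy is $A$ with probability at least $\frac12$. Any weak limit of the time-averaged laws is stationary and translation-invariant, and retains this bound. The two monomorphic states are themselves stationary. Removing their mass and normalising therefore gives the distribution required in (e). ∎
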